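# Exact Parallel Thompson Sampling via Speculative Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Thompson sampling (TS) can be run on parallel workers without changing its distribution. For a general prior and likelihood, we give an asynchronous procedure that selects $n$ of its evaluations so that, for every objective function, they have exactly the law of $n$ steps of sequential TS. With $M$ workers and unit evaluation times it finishes in expected time $n/M+O(1+\sqrt{nH/\log M})$, where $H$ bounds the entropy of the maximiser. We prove a matching lower bound, whose second term applies to any algorithm that merely finds the maximiser. For Gaussian process priors the overhead falls to roughly the maximum information gain, which is polylogarithmic for the squared exponential kernel. Both upper bounds extend to evaluation times that depend on the query, the outcome and the worker. For independent priors, time $O(n/M+\log n)$ suffices, whatever the size of the domain. In contrast, the usual parallel versions of TS can have regret exponential in $H$ with two workers, on a prior where sequential TS has constant regret.

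## 1 Introduction

Hyperparameter searches, chemical screens and online experiments all try to maximise an unknown function $f$ from costly measurements, and all can take many measurements at once. Yet the best understood methods of Bayesian optimisation (BO) are sequential. Kandasamy et al. [1] proposed to parallelise Thompson sampling [2] directly, by giving each free worker the maximiser of a fresh posterior sample. Their thesis was that $n$ evaluations spread over $M$ workers are worth about as much as $n$ sequential ones. They supported it by proving regret bounds of the same order for both versions, for Gaussian process (GP) priors and after an initialisation phase.

A shared upper bound does not settle this thesis, since it does not say that the parallel method succeeds whenever the sequential one does. The analysis in [1] also takes evaluation times to be independent of everything else, and leaves query-dependent times and unequal workers as open problems. Such dependence matters: if poor runs crash early, the completed evaluations are a biased sample.

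We study the strongest form of the thesis. We ask for a parallel algorithm that reproduces sequential TS *exactly*, and we determine how fast it can be. For a general sequential policy no speed-up is possible, because each answer may be needed to locate the next query. TS is different. Its query distribution is the posterior law of the maximiser, and this law can move sharply only by gaining information about the maximiser. Our **main contributions** are:

1. An asynchronous algorithm, specTS, which reproduces sequential TS exactly and needs no initialisation. Evaluation times may depend on the query, the outcome and the worker.
2. The worst-case parallel time of TS, which is $\Theta(n/M+\sqrt{nH/\log M})$. In particular, almost $\sqrt{n/H}$ workers can be used at full efficiency under every prior.
3. Much smaller overheads for GP priors and for independent priors.
4. An example showing that direct parallelisation has no such guarantee.

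### Related Work

The initialisation phase in [1] comes from Desautels et al. [3]. Nava et al. [4] removed it from the Bayes simple regret bound for batch TS, and Sugiura et al. [5] obtained similar bounds for other acquisition rules. Takeno and Iwazaki [6] showed that the batch size enters the regret bound of a variance-inflated GP version of TS only additively. For $K$-armed bandits, Karbasi et al. [7] recover the regret bounds of TS with $O(K\log n)$ batches; see also [8, 9]. Our results differ from these in three ways.

1. **Exactness:** We match the law of the sequential algorithm. Every property of sequential TS therefore transfers, whether Bayesian or frequentist.
2. **Generality:** Our main bound uses no structure in the prior or the likelihood.
3. **Informative evaluation times:** Durations may depend on outcomes, which is known to make delayed bandit problems harder [10].

Closest in spirit are the queue methods of Joulani et al. [11] and Mandel et al. [12], which feed buffered observations to a sequential bandit algorithm. They keep one buffer per arm, so their guarantees give no speed-up on domains where queries rarely repeat.

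Speculative execution is familiar from MCMC prefetching [13] and speculative decoding [14]. Anari et al. [15, 16] use entropy arguments to sample $n$ variables from conditional-marginal oracles in sublinearly many rounds, most recently $\tilde O(\sqrt n)$. In our problem the conditional laws are known and the cost lies in evaluating an unknown function.

We borrow three tools. The coupling is the method of soft local times of Popov and Teixeira [17]. The use of information about the maximiser as a budget is due to Russo and Van Roy [18]. The scheduling argument is Graham's [19].

## 2 Preliminaries

The function $f$ is drawn from a known prior. It is defined on a standard Borel domain $\mathcal X$ and has a measurably chosen maximiser $x_\star$. Evaluating $x$ returns an observation $y$, whose law given $(f,x)$ is the likelihood. Evaluations are independent given $f$ and the query points.

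Let $D_j=((x_i,y_i))_{i\le j}$ be a history, and let $p_j$ be the posterior law of $x_\star$ given $D_j$. We assume that $p_j$ has a density $\rho_j$ with respect to $p_0$, jointly measurable in $x$ and $D_j$. This holds if $\mathcal X$ is countable or if the likelihood has a density, as it does for Gaussian noise.

The simple regret of a set of evaluations is the smallest value of $f(x_\star)-f(x)$ among them, and the cumulative regret is the sum of these values. Their expectations are the Bayes regrets. Logarithms are natural unless marked.

**Parallel BO:** There are $M\ge2$ workers, with speeds $v_1,\dots,v_M\ge1$ and total speed $V=\sum_m v_m$. An evaluation has a random size $\tau$ and takes time $\tau/v_m$ on worker $m$. The joint law $Q_f(dy,d\tau\mid x)$ is arbitrary, and only its $y$-marginal needs to be known. As in [1], we do not count computation time.

For a horizon $n$, let $\theta$ be any number such that
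$$\mathbb E[(\tau-\theta)_+\mid f,x]\le\theta/n\qquad\text{for all } f,x. \tag{1}$$
For the uniform, half-normal and exponential times of [1], one can take $\theta$ to be the mean multiplied by a factor of order $1$, $\sqrt{\log n}$ and $\log n$ respectively. By *unit times* we mean $\tau=v_m=\theta=1$. An algorithm then works in rounds of at most $M$ evaluations.

**Exactness:** A parallel algorithm is *exact* if it outputs an ordered list of $n$ separate evaluations that it has performed, and the law of this list given $f$ is that of $D_n$ under sequential TS. Its other evaluations are *wasted*.

## 3 Speculative Thompson Sampling for Parallel Bayesian Optimisation

**A review of TS:** Sequential TS (seqTS) draws $x_j\sim p_{j-1}$ and waits for $y_j$. The only property we use is probability matching:
$$(D_{j-1},x_j)\ \text{ has the same law as }\ (D_{j-1},x_\star). \tag{2}$$
The algorithms synTS and asyTS of [1] draw each query from the posterior given whichever evaluations have finished. The first waits for a whole batch, and the second does not.

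**Speculative TS:** We fix the randomness of seqTS in advance, as a Poisson process of *tickets* $(x,u)\in\mathcal X\times\mathbb R_+$. A curve $G$ starts at zero and rises at speed $\rho_{j-1}(x)$ until it meets a ticket. That ticket is the $j$th query.

To keep the workers busy, we also release every ticket that the curve would meet within $\Lambda$ further units if the posterior stayed fixed. Their results are stored, and each enters the posterior only when the curve reaches its ticket.

> **Algorithm 1: specTS**
>
> **Require:** prior, horizon $n$, look-ahead $\Lambda>0$.
>
> Draw tickets $(x,u)$ from a Poisson process with intensity $p_0(dx)\,du$. Set $G_0=0$ and $D_0=\emptyset$.
>
> **for** $j=1,\dots,n$:
>
> 1. Let $z_j=(x_j,u_j)$ be the unaccepted ticket that minimises $(u-G_{j-1}(x))/\rho_{j-1}(x)$. Let $\xi_j$ be the minimum.
> 2. Release $z_j$ and all tickets with $u\le G_{j-1}(x)+\Lambda\rho_{j-1}(x)$, unless already released.
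> 3. Wait until $z_j$ has been evaluated, with result $y_j$.
> 4. Accept $z_j$: append $(x_j,y_j)$ to the history and set $G_j=G_{j-1}+\xi_j\rho_{j-1}$.
>
> Meanwhile, whenever a worker is free and some released ticket $(x,u)$ has not been started, the worker takes one such ticket and evaluates $x$.

Only finitely many tickets are ever used, so they can be generated on demand. If the density of the maximiser is hard to compute, a ticket can instead carry a whole function $g$ from the prior and be evaluated at the maximiser of $g$. Then $\rho_j(g)$ is the likelihood of $D_j$ under $g$ divided by the marginal likelihood, which is explicit for a GP. The proofs for this version are the same, with $f$ in place of $x_\star$.

### 3.1 Theoretical Results

We state the results here, and give constants and proofs in the appendices. Write $T_n$ for the time at which specTS accepts its $n$th ticket, and $W_n$ for the number of tickets released but never accepted. Let $S_n$ be the total size of the accepted evaluations. This is the time that seqTS would spend on them with one worker of unit speed.

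**Information gain:** Our bounds involve two mutual informations along a run of seqTS,
$$I_n=I(x_\star;D_n)\ \le\ J_n=I(f;D_n).$$
The first is at most the entropy of $x_\star$, and hence at most $\log|\mathcal X|$. For a GP with Gaussian noise, the second is at most the maximum information gain $\Psi_n$ [20].

**Theorem 1 (Exactness).** *For every $f$, every $\Lambda$ and every law of the evaluation times, specTS is exact. Averaged over the prior, $\mathbb E W_n\le3\Lambda(1+I_n)$.*

At time $T_n$, the simple regret of specTS is therefore at most that of a run of seqTS with $n$ evaluations. If $f$ takes values in $[0,1]$, the Bayes cumulative regret of all its evaluations exceeds that of seqTS by at most $3\Lambda(1+I_n)$. On a finite domain with $\Lambda$ fixed, this excess is bounded uniformly in $n$. It remains to bound $T_n$.

**Theorem 2 (Time for any prior, Informal).** *Suppose $\max(1,I_n)\le H\le n\log M$. For a suitable $\Lambda$,*
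$$\mathbb E T_n\le\frac{\mathbb E S_n}{V}+O\Big(\theta+\theta\sqrt{\frac{nH}{\log M}}\Big).$$

The first term is the sequential time divided by the total speed, with no constant lost. The second has a simple explanation. A query is late only if its posterior density rose sharply just before it was chosen. By (2), this is exactly as likely as the same event for $x_\star$, and such a rise at $x_\star$ uses up information. With blocks of $\ell$ steps we wait about $n/\ell$ times for new blocks and about $\ell H/\log M$ times for late queries. Balancing the two gives the bound.

The square root cannot be improved, even by an algorithm that abandons TS.

**Theorem 3 (Lower bound).** *Let $n,M\ge2$ and $5\log(Mn)\le H\le n/205$. There is a prior on a finite domain, with noiseless evaluations, for which:*

- *$x_\star$ has entropy at most $H$, $f(x_\star)=1$, and $f\in[0,\frac12]$ elsewhere;*
- *seqTS evaluates $x_\star$ within $n$ steps with probability at least $3/4$;*
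- *any algorithm with at most $\frac1{405}\sqrt{nH/\log(Mn)}$ rounds of $M$ evaluations evaluates $x_\star$ with probability at most $3/16$.*

Theorems 2 and 3 together give our main finding. For unit times, $n\ge205^2$ and $5\log(Mn)\le H\le\sqrt n$, the least expected time of an exact algorithm, in the worst case over problems whose maximiser has entropy at most $H$, is
$$\Theta\Big(\frac nM+\sqrt{\frac{nH}{\log M}}\Big). \tag{3}$$

Standard priors allow many more workers.

**Theorem 4 (Time for GP priors, Informal).** *Let $f$ be a GP with any kernel, observed with Gaussian noise. For $\varepsilon\in(0,1]$ and a suitable $\Lambda$ of order $M/\varepsilon$,*
$$\mathbb E T_n\le\frac{\mathbb E S_n}{V}+\frac{\varepsilon\theta n}{M}+O\Big(\theta(1+\Psi_n)\big(\varepsilon^{-1}+\log^2(M/\varepsilon)\big)\Big).$$

For the squared exponential kernel on a compact subset of $\mathbb R^d$, $\Psi_n=O(\log^{d+1}n)$ [20]. With unit times the speed-up is then of order $M$ up to $M\asymp n/\log^{d+3}n$.

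**Theorem 5 (Time for independent priors).** *Let $\mathcal X$ be finite. Suppose the values $f(x)$ are independent and almost surely distinct, and the likelihood at $x$ depends only on $f(x)$. With unit times there is an exact algorithm with expected time $O(n/M+\log n)$. The constant is universal, and in particular does not depend on $|\mathcal X|$.*

This covers classical Beta–Bernoulli TS. The algorithm uses the same tickets as specTS with a different release rule. Table 1 collects the bounds.

| Prior | Expected time | Speed-up is of order $M$ when |
|---|---|---|
| Any | $n/M+O(1+\sqrt{nH/\log M})$ | $M^2/\log M\lesssim n/H$ |
| GP | $(1+\varepsilon)n/M+O_\varepsilon((1+\Psi_n)\log^2M)$ | $M\log^2M\lesssim n/(1+\Psi_n)$ |
| Independent | $O(n/M+\log n)$ | $M\lesssim n/\log n$ |

*Table 1: Time to reproduce $n$ steps of seqTS exactly, with unit evaluation times.*

## 4 An Example Where Direct Parallelisation Fails

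It may seem wasteful that specTS withholds finished evaluations from its posterior. But extra information can harm TS, by ruling out a point that would have been useful to evaluate.

**Proposition 6.** *For every even $K$ there is a prior on $K+3$ points, with $f\in[0,1]$ and no noise, such that seqTS has Bayes cumulative regret at most $4$ for all $n$. With two identical workers and positive i.i.d. evaluation times, synTS and asyTS have Bayes cumulative regret at least $K/768$ over their first $K+2$ queries.*

*Proof.* The domain is $\{a,b,c\}\cup[K]$, where $[K]=\{1,\dots,K\}$. The maximiser is $a$, $b$ or $c$ with probability $1/4$ each, and is otherwise uniform on $[K]$. Set $f(x_\star)=1$, and $f=0$ on the rest of $[K]$. The remaining values lie in $[0,\frac12]$ and encode messages:

- The value at $c$ identifies $x_\star$.
- If $x_\star\in\{a,b\}$, the values at $a$ and at $b$ each identify it.
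- Otherwise $f(a)$ encodes an independent fair bit $\omega$, and $f(b)$ encodes $\omega\oplus\mathbf 1\{x_\star=c\}$.

Until seqTS has identified $x_\star$, it evaluates at most one of $a,b$, because either value rules out both. One bit alone says nothing further about $x_\star$. So $c$ keeps posterior probability at least $1/4$, and $x_\star$ is identified within $4$ steps on average. There is no regret after that.

For asyTS, consider the event that $x_\star\in[K]$, the first two queries are $a$ and $b$ in some order, the third lies in $[K]$, and the third evaluation lasts at least as long as each of the first two. Its probability is at least $\frac14\cdot\frac18\cdot\frac12\cdot\frac13=\frac1{192}$.

On this event both bits are known when the fourth query is drawn. They rule out $c$, so all later queries lie in $[K]$. Given the event, $x_\star$ is uniform on $[K]$, and a query there reveals only whether it equals $x_\star$. The first $K/2$ such queries therefore all miss with probability at least $1/2$. The regret is at least $\frac1{192}\cdot\frac12\cdot\frac K2$. For synTS the argument is the same, without the conditions on the third query. ∎

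On this prior, specTS with a fixed look-ahead has regret $O(\log K)$ by Theorem 1.

## 5 Conclusion

Parallel evaluations can be made exactly equivalent to sequential Thompson sampling, even when evaluation times are informative. Equation (3) gives the worst-case time this takes, and GP and independent priors admit far smaller overheads. While exactness holds for every $f$, our time bounds are averages over the prior and do not count computation.

Two questions remain. The prior in Theorem 3 is far from Gaussian, and Theorems 4 and 5 treat opposite extremes of correlation. Does every Gaussian prior on polynomially many points allow an exact algorithm with $n$ workers and $n^{o(1)}$ rounds? It would also be useful to have time bounds for each fixed $f$.

## References

[1] K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Asynchronous parallel Bayesian optimisation via Thompson sampling. arXiv:1705.09236, 2017.

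[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[3] T. Desautels, A. Krause, J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

[4] E. Nava, M. Mutný, A. Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. *AISTATS*, 2022.

[5] S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.

[6] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[7] A. Karbasi, V. Mirrokni, M. Shadravan. Parallelizing Thompson sampling. *NeurIPS*, 2021.

[8] C. Kalkanli, A. Özgür. Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021.

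[9] H. Wu, S. Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.

[10] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

[11] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[12] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.

[13] A. E. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Statist.*, 2006.

[14] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

[15] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.

[16] N. Anari et al. Parallel sampling via autospeculation. Preprint, 2025.

[17] S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*, 2015.

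[18] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[19] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.

[20] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

# Appendix

## A Theoretical Analysis for Speculative Thompson Sampling

### A.1 Some Relevant Results

**Lemma 7 (Proposition 4.1 in [17]).** *Let $\nu$ be a finite measure on a standard Borel space, and let $g\ge0$ satisfy $\int g\,d\nu=1$. Consider a Poisson process of points $(z,u)$, $u\ge0$, with intensity $\nu(dz)\,du$. Almost surely a unique point $(\hat z,\hat u)$ minimises $u/g(z)$. The minimum $\xi$ is $\mathrm{Exp}(1)$, and $\hat z\sim g\,d\nu$. The other points, moved to $(z,u-\xi g(z))$, form a Poisson process with the original intensity. This process, $\xi$ and $\hat z$ are independent.*

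Indeed, on $\{g>0\}$ the values $u/g(z)$ form a unit-rate Poisson process with i.i.d. marks of law $g\,d\nu$, and this process starts afresh at its first arrival.

**Lemma 8 (Ville's and Doob's inequalities).** *A nonnegative martingale $(X_j)$ satisfies*
$$\mathbb P\big(\sup_jX_j\ge a\big)\le\frac{\mathbb EX_0}{a},\qquad \mathbb E\max_{j\le n}X_j\le\frac e{e-1}\big(1+\mathbb E[X_n\log^+X_n]\big).$$

### A.2 Set up and Proof of Theorem 1

Attach to each ticket, in advance, the pair $(y,\tau)$ that its evaluation would return. Given $f$, the marked tickets form a Poisson process with intensity $p_0(dx)\,Q_f(dy,d\tau\mid x)\,du$. The accepted sequence is a function of this process alone. It does not depend on the order in which workers finish.

Apply Lemma 7 repeatedly, conditionally on $f$ and the earlier steps, with $g(x,y,\tau)=\rho_{j-1}(x)$ at step $j$. This gives three facts.

- **(F1)** Given $f$ and the earlier accepted triples, $(x_j,y_j,\tau_j)$ has law $p_{j-1}(dx)\,Q_f(dy,d\tau\mid x)$.
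- **(F2)** The $\xi_j$ are i.i.d. $\mathrm{Exp}(1)$, independent of $f$ and of all the accepted triples.
- **(F3)** Given $f$, the accepted triples and the $\xi_j$, the unaccepted tickets with heights lowered by $G_n$ form a Poisson process with the original intensity.

Fact (F1) is exactness. In particular, (2) holds for the accepted history.

Since $G_s\le G_n$ for $s\le n$, a wasted ticket satisfies $0\le u-G_n(x)\le\Lambda\max_{s\le n}\rho_s(x)$. By (F3),
$$\mathbb EW_n\le\Lambda\,\mathbb E\int\max_{s\le n}\rho_s(x)\,p_0(dx).$$

Draw $x\sim p_0$ independently of the history. Then $\rho_s(x)$ is the density of the law of $(x_\star,D_s)$ with respect to the law of $(x,D_s)$. Hence it is a martingale of mean one, and $\mathbb E[\rho_n(x)\log\rho_n(x)]=I_n$. Using $r\log^+r\le r\log r+1/e$ in Lemma 8, we get
$$\mathbb EW_n\le\Lambda\tfrac e{e-1}\big(1+\tfrac1e+I_n\big)\le3\Lambda(1+I_n).\qquad∎$$

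By (1), $\mathbb E[\tau\mid f,x]\le2\theta$. So the same use of (F3) bounds the expected total size of the wasted tickets by $6\theta\Lambda(1+I_n)$.

### A.3 Running Time and Depth

Let $r_j\in\{0,\dots,j-1\}$ be the number of tickets accepted before $z_j$ is released. A *dependent sequence* is a sequence $j_1<j_2<\dots$ in $[n]$ with $r_{j_{k+1}}\ge j_k$ for every $k$. Thus each of its tickets is released only after the previous one is accepted. The *depth* $L_n$ is the greatest length of a dependent sequence.

**Lemma 9.** $\displaystyle\ \mathbb ET_n\le\frac{\mathbb ES_n}V+\theta\Big(\frac{6\Lambda(1+I_n)}M+\mathbb EL_n+1\Big).$

*Proof.* We follow Graham [19]. Put $T_0=0$. For $k\ge1$, the time $T_k$ of the $k$th acceptance is the latest finishing time among $z_1,\dots,z_k$. Let $z_j$ attain it. This ticket was released at time $T_{r_j}$. From then until it started, all workers were busy. It then ran for time at most $\tau_j$.

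Start with $k=n$ and repeat with $k=r_j$ until $k=0$. The indices found form a dependent sequence $\mathcal C$. Each moment of $[0,T_n]$ lies either in the running time of a ticket of $\mathcal C$ or in a period when all workers are busy.

While all workers are busy, work is completed at rate $V\ge M$. These periods therefore have total length at most $S_n/V$ plus $1/M$ times the size of the wasted tickets. Also,
$$\sum_{j\in\mathcal C}\tau_j\le\theta L_n+\sum_{j\le n}(\tau_j-\theta)_+ .$$
The last sum has mean at most $\theta$, by (F1) and (1). Taking expectations proves the lemma. ∎

Next we bound the depth. Partition $[n]$ into consecutive *blocks* $(s,s']$ of length at most $\ell$, whose endpoints are stopping times of the history. For a block and a number $\lambda>0$, define
$$R_i=\frac{\rho_i(x_\star)}{\rho_s(x_\star)},\qquad q=\mathbb P\Big(\max_{s\le i<s'}R_i>\lambda\ \Big|\ D_s\Big).$$

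**Lemma 10.** *If $\Lambda=2\lambda\ell$, then $\mathbb EL_n\le\mathbb E\sum_{\text{blocks}}(3+\ell q)$.*

*Proof.* Call $j\in(s,s']$ *late* if $r_j>s$. Among the members of a dependent sequence that lie in one block, all but the first are late. So $L_n$ is at most the number of blocks plus the number of late indices.

We have $u_j=G_j(x_j)$. If $j$ is late, then $z_j$ failed the release test after $s$ acceptances, which means
$$\sum_{i=s+1}^j\xi_i\,\rho_{i-1}(x_j)>2\lambda\ell\,\rho_s(x_j).$$
Hence at least one of the following holds:
$$\text{(a) }\ \xi_{s+1}+\dots+\xi_j>2\ell,\qquad\text{(b) }\ \max_{s\le i<j}\rho_i(x_j)>\lambda\rho_s(x_j).$$

Condition on $D_s$ and fix $j$ with $s<j\le\min(s+\ell,n)$. By (F2) and $\mathbb Ee^{\xi_i/2}=2$, event (a) has probability at most $(2/e)^\ell$.

The event that $j\le s'$ and (b) holds is determined by $(D_{j-1},x_j)$. By (2), its probability is unchanged when $x_j$ is replaced by $x_\star$. It is therefore at most $q$.

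Summing over $j$, the block contains at most $\ell(2/e)^\ell+\ell q\le2+\ell q$ late indices in conditional expectation. Summing over blocks completes the proof. ∎

To bound $q$ we use a change of measure. Given $D_s$, let $\mathbb P'$ be the law under which $f$ and the later history keep their marginal laws but are independent. By Bayes' rule, $R_i$ is the density of $\mathbb P$ with respect to $\mathbb P'$ on $\sigma(x_\star,D_i)$. In particular, it is a $\mathbb P'$-martingale of mean one.

Let $\kappa$ be the first $i\in[s,s')$ with $R_i>\lambda$, or $s'$ if there is none. Let $E=\{\kappa<s'\}$. Conditionally on $D_s$,
$$q=\mathbb P(E)=\mathbb E'[R_\kappa;E]. \tag{4}$$

### A.4 Arbitrary Priors

The following is the formal version of Theorem 2.

**Theorem 11.** *Let $\ell\ge1$ be an integer, $\lambda\ge8$ and $\Lambda=2\lambda\ell$. Then*
$$\mathbb ET_n\le\frac{\mathbb ES_n}V+\theta\Big(\frac{12\lambda\ell(1+I_n)}M+\frac{3n}\ell+\frac{2\ell I_n}{\log\lambda}+4\Big).$$

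*Proof.* We may assume $I_n<\infty$. Use the $\lceil n/\ell\rceil$ deterministic blocks with $s'=\min(s+\ell,n)$.

The function $\phi(r)=r\log r-r+1$ is convex and nonnegative. For $r>\lambda\ge8$ it satisfies $\phi(r)\ge r(\log\lambda-1)\ge\frac r2\log\lambda$. Optional stopping and (4) give, conditionally on $D_s$,
$$\mathbb E\log R_{s'}=\mathbb E'\phi(R_{s'})\ge\mathbb E'\phi(R_\kappa)\ge\tfrac12\,q\log\lambda .$$

Since $I_t=\mathbb E\log\rho_t(x_\star)$, the mean of the left side is $I_{s'}-I_s$. These differences sum to $I_n$ over the blocks. Lemma 10 therefore gives
$$\mathbb EL_n\le3\lceil n/\ell\rceil+\frac{2\ell I_n}{\log\lambda},$$
and Lemma 9 finishes the proof. ∎

For Theorem 2, take $\lambda=8\sqrt M$ and $\ell=\lceil\sqrt{(n\log M)/H}\,\rceil$. As $H\le n\log M$, rounding up changes $\ell$ by a factor of at most two. As $\log M\le\sqrt M$, each of the first three terms in the bracket is $O(\sqrt{nH/\log M})$.

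The choice $\ell=\lceil3M/\varepsilon\rceil$, with $\varepsilon\in(0,1]$ and the same $\lambda$, requires neither $n$ nor $H$. For unit times it gives
$$\mathbb ET_n\le(1+\varepsilon)\frac nM+O\Big(\frac{M(1+I_n)}{\varepsilon\log M}\Big).$$

### A.5 Gaussian Process Priors

Let $f$ be a GP, and let $y_t=f(x_t)+\epsilon_t$ with $\epsilon_t\sim\mathcal N(0,\eta^2)$ and $\eta>0$. Write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance given $D_t$, and set $w_t=\sigma_{t-1}^2(x_t)/\eta^2$. The chain rule for mutual information gives
$$J_n=\tfrac12\,\mathbb E\sum_{t\le n}\log(1+w_t)\le\Psi_n,$$
where the maximum defining $\Psi_n$ allows repeated points. Theorem 4 follows from the next result with $\ell=\lceil5M/\varepsilon\rceil$.

**Theorem 12.** *Let $\ell\ge1$ be an integer and $\Lambda=16\ell$. Then*
$$\mathbb ET_n\le\frac{\mathbb ES_n}V+\theta\Big(\frac{96\ell(1+J_n)}M+\frac{5n}\ell+320J_n\log^2(2\ell)+6\Big).$$

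*Proof.* Put $\lambda=8$, $b=\log(2\ell)$ and $\omega=1/(16b^2)<1$. End the block that starts at $s$ at the first $t>s$ for which $t=s+\ell$, or $t=n$, or $w_{s+1}+\dots+w_t>\omega$.

A block that ends in the third way contributes at least $\frac12\log(1+\omega)\ge\omega/4$ to $\frac12\sum_t\log(1+w_t)$. The expected number of blocks is thus at most $1+n/\ell+64b^2J_n$. By Lemmas 9 and 10, it suffices to prove $q\le2/\ell$ for each block. We condition on $D_s$ throughout.

*Step 1: from $x_\star$ to $f$.* Let $\mathcal N(y;m,v)$ denote the normal density with mean $m$ and variance $v$. On $\sigma(f,D_i)$, the density of $\mathbb P$ with respect to $\mathbb P'$ is
$$Z_i=\prod_{t=s+1}^i\frac{\mathcal N\big(y_t;\,f(x_t),\,\eta^2\big)}{\mathcal N\big(y_t;\,\mu_{t-1}(x_t),\,\eta^2(1+w_t)\big)}.$$
By (4), $q\ge8\,\mathbb P'(E)$. Hence
$$\mathbb P(E,\ Z_\kappa\le4)=\mathbb E'[Z_\kappa;\ E,\ Z_\kappa\le4]\le4\,\mathbb P'(E)\le q/2 .$$
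It follows that
$$q\le2\,\mathbb P\Big(\max_{s\le i<s'}Z_i>4\Big). \tag{5}$$

*Step 2: expanding $Z_i$.* Let $\delta_t=f(x_t)-\mu_{t-1}(x_t)$, and define
$$A_i=\sum_{t=s+1}^i\frac{\epsilon_t\delta_t}{\eta^2},\qquad B_i=\sum_{t=s+1}^i\frac{\delta_t^2}{\eta^2}.$$
The logarithm of the $t$th factor of $Z_i$ is
$$\tfrac12\log(1+w_t)-\frac{\epsilon_t^2}{2\eta^2}+\frac{(\epsilon_t+\delta_t)^2}{2\eta^2(1+w_t)}\ \le\ \frac{w_t}2+\frac{\epsilon_t\delta_t}{\eta^2}+\frac{\delta_t^2}{2\eta^2}.$$
So $\log Z_i\le\omega/2+A_i+B_i/2$ for all $i<s'$.

*Step 3: bounding $B$.* Given $(D_{t-1},x_t)$, we can write $\delta_t^2/\eta^2=w_t\chi_t^2$ with $\chi_t$ standard normal. The weight $\alpha_t=w_t\mathbf 1\{s<t<s'\}/\omega$ is determined by $(D_{t-1},x_t)$, and $\sum_t\alpha_t\le1$. By convexity,
$$\mathbb E\exp\Big(\frac{B_{s'-1}}{4\omega}\Big)\le1+\mathbb E\sum_t\alpha_t\big(e^{\chi_t^2/4}-1\big)\le\sqrt2 .$$
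Since $4b\omega=1/(4b)$, Markov's inequality gives $\mathbb P\big(B_{s'-1}>\frac1{4b}\big)\le\sqrt2\,e^{-b}=\frac{\sqrt2}{2\ell}$.

*Step 4: bounding $A$.* The noise $\epsilon_t$ is independent of $(f,D_{t-1},x_t)$. So $\exp(4bA_i-8b^2B_i)$ is a martingale of mean one. By Lemma 8, the probability that some $i$ has both $A_i\ge1$ and $B_i\le\frac1{4b}$ is at most $e^{-2b}\le\frac1{4\ell}$.

The two exceptional events have total probability at most $1/\ell$. Outside them, for all $i<s'$,
$$\log Z_i\le\frac1{32b^2}+1+\frac1{8b}<\log4,$$
where we used $b\ge\log2$. By (5), $q\le2/\ell$. ∎

## B Proof of the Lower Bound

### B.1 The Prior

Set
$$N=16Mn^2,\qquad B=\Big\lfloor\frac H{5\log(Mn)}\Big\rfloor,\qquad L=16\Big\lfloor\frac{\sqrt{n/B}}{32}\Big\rfloor .$$
The assumptions of Theorem 3 give $1\le B\le n/1024$. Consequently $L\ge16$, and
$$BL^2\le\frac n4,\qquad\frac{BL}{32}\ge\frac{\sqrt{nB}}{128}\ge\frac1{405}\sqrt{\frac{nH}{\log(Mn)}}. \tag{6}$$

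We draw $B$ independent *chains*. Chain $b$ has a length $k_b$, uniform on $[L]$. It has pointers $c_{b,1}=1$ and $c_{b,2},\dots,c_{b,L}$, which are uniform on $[N]$ and independent of each other and of $k_b$. Its *cells* are the pairs $(i,c_{b,i})$ with $i\le k_b$.

Probing chain $b$ at a pair $(i,c)$, said to be at level $i$, gives one of three answers:

- "last", if the pair is the last cell;
- the next pointer $c_{b,i+1}$, if the pair is any other cell;
- "blank", if the pair is not a cell.

The domain is $([L]\times[N])^B$. Evaluating $x=(x^1,\dots,x^B)$ probes chain 1 at $x^1$, chain 2 at $x^2$, and so on. It stops at the first answer other than "last". If all $B$ answers are "last", then $f(x)=1$. Otherwise $f(x)\in[0,\frac12]$ is a fixed injective code for the list of answers.

Thus $x_\star$ lists the last cells of the chains. Its entropy is at most $B\log(LN)\le5B\log(Mn)\le H$.

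### B.2 Sequential TS Succeeds

Each observation is a list of answers about individual chains, so the chains remain independent under the posterior.

Suppose $x_\star$ has not yet been evaluated. Let $b$ be the first chain that has never answered "last". Let $i$ be the highest level of that chain whose pointer has been announced, or $1$ if there is none. Then $k_b\ge i$, the cell $(i,c_{b,i})$ has not been probed, and every probe of chain $b$ above level $i$ was blank.

Let $n_m$ be the number of distinct pairs probed at level $m$ of chain $b$. For $k\ge i$, the posterior probability that $k_b=k$ is proportional to $\prod_{i<m\le k}(1-n_m/N)$. This is nonincreasing in $k$, so $k_b=i$ has posterior probability at least $1/L$.

The first $b-1$ coordinates of $x_\star$ are already known. Hence, with probability at least $1/L$, the next query of seqTS probes chain $b$ at $(i,c_{b,i})$. Such a query either is $x_\star$ or increases $(b,i)$ in lexicographic order.

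The pair $(b,i)$ never decreases and takes at most $BL$ values. So the expected number of steps until $x_\star$ is evaluated is at most $BL^2\le n/4$. Markov's inequality gives the second claim of Theorem 3.

### B.3 Parallel Algorithms Fail

Consider an algorithm with $R\le BL/32$ rounds. Let $S=\sum_b(k_b-1)$. Each chain has $k_b-1<L/16$ with probability $1/16$. By Markov's inequality, the probability that at least half of the chains do so is at most $1/8$. Hence $S\ge BL/32\ge R$ with probability at least $7/8$.

Condition on lengths with $S\ge R$, and on the algorithm's internal randomness. List the pointers $c_{b,i}$ with $2\le i\le k_b$ in lexicographic order as $h_1,\dots,h_S$. They are independent and uniform on $[N]$. Say that $x$ *names* the pointer $c_{b,i}$ if $x^b=(i,c_{b,i})$. Note that $x_\star$ names $h_S$.

An evaluation can announce $h_m$, for $m\ge2$, only if it names $h_{m-1}$. This is immediate when the two pointers belong to the same chain. Otherwise $h_{m-1}$ belongs to the last cell of an earlier chain, which the evaluation must pass.

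It follows that if $x$ names none of $h_r,\dots,h_S$, then $f(x)=F_r(x;h_1,\dots,h_r)$ for a fixed function $F_r$. This function computes the answers as if every comparison with $h_r,\dots,h_S$ failed.

Now run the algorithm with round $r$ answered by $F_r$ instead of $f$. In this run, the queries of round $r$ depend only on $h_1,\dots,h_{r-1}$. Each of their at most $MB$ coordinates names one of $h_r,\dots,h_S$ with probability at most $1/N$. The probability that this happens in some round is at most $RMB/N\le1/16$.

If it never happens, this run coincides with the true one. No query then names $h_S$, so $x_\star$ is not evaluated. The algorithm succeeds with probability at most $\frac18+\frac1{16}=\frac3{16}$. With (6), this proves Theorem 3. ∎

On this prior, the sequential policy that simply follows the pointers needs at most $BL$ evaluations. The proof shows that $M$ workers improve on it by at most a constant factor. So Theorem 2 has no analogue for general policies.

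### B.4 Putting it Together

The upper bound in (3) is Theorem 2. For the lower bound, an exact algorithm performs at least $n$ evaluations, so it needs time at least $n/M$.

On the prior above, its output contains $x_\star$ with probability at least $3/4$. It therefore finishes within the number of rounds in Theorem 3 with probability at most $\frac3{16}+\frac14<\frac12$. Its expected time is thus $\Omega(\sqrt{nH/\log(Mn)})$.

If $M\ge n^{1/4}$, then $\log(Mn)\le5\log M$. If $M<n^{1/4}$, then $n/M\ge n^{3/4}\ge\sqrt{nH}$. In both cases (3) follows.

## C Proof for Independent Priors

We prove Theorem 5. Under its assumptions every posterior is again a product law with almost surely distinct values. The algorithm proceeds in *attempts*. Each attempt starts from the posterior given the accepted history, which we relabel as the prior, and uses fresh tickets.

**One attempt:** Use the construction of Appendix A.2 with counting measure in place of $p_0$, so that $\rho_j(x)=p_j(x)$. Each $x$ then has its own unit-rate Poisson process of heights $0=u_{x,0}<u_{x,1}<\cdots$. Call $t_j=\xi_1+\dots+\xi_j$ the *clock*. Between $t_j$ and $t_{j+1}$ the curve rises at speed $p_j(x)$ above $x$.

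Let $F_j(z)=\mathbb P(\max f\le z\mid D_j)$. The attempt takes step $j+1$ only if
$$F_j\le20\sqrt{F_0}\ \text{ everywhere},\qquad\text{and}\qquad t_{j+1}\le4n. \tag{7}$$
Otherwise it stops and discards its unaccepted tickets. This decision depends only on $D_j$ and the $\xi$'s. By (F1) and (F2), the steps accepted over successive attempts have exactly the law of seqTS.

**An attempt finishes the run with probability at least $1/2$:** For $m\ge0$ let $E_m=\{F_0(\max f)\le2^{-m}\}$, so that $\mathbb P(E_m)\le2^{-m}$. By Lemma 8, the probability that $\mathbb P(E_m\mid D_j)>20\cdot2^{-(m+1)/2}$ for some $m$ and $j$ is at most
$$\sum_{m\ge0}\frac{2^{-m}\,2^{(m+1)/2}}{20}<\frac14 .$$
If $F_0(z)\le2^{-m}$, then $F_j(z)\le\mathbb P(E_m\mid D_j)$. Take the largest such $m$, or let $m\to\infty$ when $F_0(z)=0$. This shows that outside the above event the first condition of (7) always holds. The second fails with probability at most $1/4$, by Markov's inequality.

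**The rate of each point is bounded using its own observations:** Write $F_j=F_j^xF_j^{-x}$, where $F_j^x$ is the posterior distribution function of $f(x)$ and $F_j^{-x}$ is the product of those of the other points. As there are no ties, $p_j(x)=\mathbb E[F_j^{-x}(f(x))\mid D_j]$.

Both factors are nondecreasing, and $\mathbb E[F_j^x(f(x))\mid D_j]\ge\frac12$. Chebyshev's association inequality then gives $p_j(x)\le2\,\mathbb E[F_j(f(x))\mid D_j]$. So if (7) holds and $k$ tickets of $x$ have been accepted in this attempt,
$$p_j(x)\le h_{x,k}:=40\,\mathbb E\Big[\sqrt{F_0(f(x))}\ \Big|\ \text{the first }k\text{ observations at }x\Big].$$

The $k$th ticket of $x$ therefore cannot be accepted before the clock reaches
$$\hat t_{x,k}=\sum_{m<k}\frac{u_{x,m+1}-u_{x,m}}{h_{x,m}} .$$
The attempt uses at most $N_x=\max\{k\le n:\hat t_{x,k}\le4n\}$ tickets of $x$.

**Few tickets are needed:** The counting process $N_x(t)=\#\{k\ge1:\hat t_{x,k}\le t\}$ jumps at rate $h_{x,N_x(t)}$. Given the heights, $N_x(t)$ is a stopping time for the bounded martingale $(h_{x,k})_k$. Its expected rate thus equals $h_{x,0}$ at all times, and $\mathbb EN_x\le4n\,h_{x,0}$.

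Next, $F_0(f(x))\le F_0^{-x}(f(x))=\mathbb P(x_\star=x\mid f(x))$. Therefore
$$\sum_x\mathbb E\sqrt{F_0(f(x))}\le\mathbb E\big[F_0(\max f)^{-1/2}\big]\le2,$$
where the last step uses $\mathbb P(F_0(\max f)\le a)\le a$. Hence $\sum_xh_{x,0}\le80$ and $\sum_x\mathbb EN_x\le320n$.

**Evaluating the tickets in parallel:** Whether $N_x>k$ is determined by the heights and the first $k$ observations at $x$. In phase $r=1,2,\dots$, evaluate the next $2^{r-1}$ tickets of every $x$ with $N_x\ge2^{r-1}$. This takes at most $\lceil\log_2(n+1)\rceil$ phases and at most $2N_x$ evaluations at each $x$. The attempt can then be carried out on the stored results.

Conditionally on the history accepted before it, an attempt thus takes at most $640n/M+\lceil\log_2(n+1)\rceil$ rounds in expectation. The expected number of attempts is at most two, which proves Theorem 5. ∎
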